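# Risk-Aware Multi-Armed Bandits with Distribution-Free Lower Confidence Bounds: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Derakhshani, Lambotharan and van der Schaar stated $\mathcal O(\log T)$ regret bounds for two mean-variance bandit algorithms, GRA-UCB and ARA-UCB. These theorems cannot be proved as stated, because both are false. On every nondegenerate two-armed Gaussian problem, GRA-UCB has linear regret and ARA-UCB has regret $T^{1-o(1)}$. Moreover, no learning policy satisfies the explicit bound stated for GRA-UCB. We therefore change the index and the coefficient of $\log T$, and give a short proof of the corrected theorem. A single algorithm, with no knowledge of the reward distributions, achieves $\mathcal O(\log T)$ regret whenever the variances are finite. For Gaussian and sub-Gaussian rewards, the bound is explicit and keeps the inverse-square dependence on the gaps. The only concentration inequality needed is the binomial Chernoff bound.**

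***Index Terms*—Multi-armed bandit, mean-variance, confidence band, learning regret**

## I. INTRODUCTION

In a multi-armed bandit (MAB), an agent repeatedly chooses among arms with unknown reward distributions and observes only the reward of the chosen arm. When the arms are investments or treatments, steady rewards may matter as much as large ones. The mean-variance (MV) criterion [1] expresses this preference by charging for variance.

The MV bandit was introduced in [2] for bounded rewards. In [3], logarithmic regret against the optimal policy is proved when the squared deviations are sub-Gaussian with a known parameter, which excludes Gaussian arms. Gaussian arms are treated in [4] by Thompson sampling. In [5], a lower confidence bound (LCB) algorithm handles sub-Gaussian arms with a known parameter. The preprint [6] states logarithmic regret for a nonparametric Thompson sampler with sub-Gaussian arms of bounded density. The results in [4]–[6] use the best single arm as the benchmark. In [7], logarithmic regret against the optimal policy is claimed with no scale parameter at all, for Gaussian rewards (Theorem 1, GRA-UCB) and for sub-Gaussian rewards (Theorem 2, ARA-UCB).

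In this paper, we disprove both theorems of [7] and prove one replacement that covers both reward classes, with the same benchmark and no additional prior knowledge. The proof is short because it never estimates the mean and the variance separately. The MV is an increasing function of tail probabilities, so lowering the empirical tails gives an LCB directly. This removes the concentration bounds for the sample variance used in [3], [5], [7] and the posterior tail estimates used in [4], [6]. The comparison with the optimal policy, which [7] imports from [3], is proved here in a few lines and with a smaller constant.

Several ingredients are borrowed. Deriving one-sided bounds from a neighborhood of the empirical distribution is the method of [8]. Related constructions for risk measures appear in [9], [10], and optimism inside a variational formula is used for conditional value at risk in [11]. Our confidence band is a relaxation of the Berk–Jones–Owen band [12]. The counting argument comes from [13], and identity (10) comes from [3]. The counterexamples use the familiar mechanism of abandoning the best arm after unlucky initial rewards; see, e.g., [14].

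## II. PROBLEM FORMULATION

There are $K\ge2$ independent arms. Successive plays of arm $i$ give independent rewards with distribution function $F_i$, mean $\mu_i$ and variance $\sigma_i^2<\infty$. For a risk tolerance $\rho\ge0$, the MV of arm $i$ is
$$\eta_i=\eta(F_i)=\sigma_i^2-\rho\mu_i .$$
As the bounds of [7] require, a unique arm $*$ has the smallest MV. Write
$$\Delta_i=\eta_i-\eta_*,\qquad \Gamma_i=\mu_i-\mu_*,\qquad \gamma=\max_{i\ne *}\frac{\Gamma_i^2}{\Delta_i},\qquad \sigma_{\max}^2=\max_i\sigma_i^2 .$$

In round $t$, a policy $\pi$ selects an arm $\pi(t)$ from past observations and receives a reward $r_t$. Let $\tau_i(T)$ count the plays of arm $i$ in the first $T$ rounds, and let $\bar r=\frac1T\sum_{t\le T}r_t$. The cumulative MV and the learning regret are
$$\eta_\pi(T)=\mathbb E\sum_{t=1}^T\big((r_t-\bar r)^2-\rho r_t\big),\qquad \mathrm{Reg}_\pi(T)=\eta_\pi(T)-\inf_{\pi'}\eta_{\pi'}(T). \tag{1}$$
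The infimum includes policies that know all the distributions and switch between arms.

Theorem 1 of [7] asserts that GRA-UCB, run with a parameter $C>0$, satisfies
$$\mathrm{Reg}_\pi(T)\le\sum_{i\ne*}\Big(\Big(\frac{4\rho^2}{\Delta_i^2}+C\Big)\log T+3\Big)(\Delta_i+\Gamma_i^2)+\sigma_*^2+\sigma_{\max}^2\Big(1+\sum_{i\ne*}\frac{\Gamma_i^2}{\Delta_i}\Big). \tag{2}$$
We omit the summand $i=*$, whose weight $\Delta_*+\Gamma_*^2$ is zero. Theorem 2 of [7] asserts the same bound for ARA-UCB with a further additive constant.

## III. PROPOSED ALGORITHM

### A. The indexes of GRA-UCB and ARA-UCB

Suppose that an arm has produced $n$ rewards before round $t$, with sample mean $\bar\mu$, unbiased sample variance $s^2$ and fourth central sample moment $\bar\mu_4$. Both algorithms of [7] play the arm with the smallest value of
$$V-\rho\big(\bar\mu+\sqrt{\log t/n}\big). \tag{3}$$
Let $\chi^2_k(\alpha)$ be the $\alpha$-quantile of the chi-square distribution with $k$ degrees of freedom. With $\alpha=C/t$ and $z=\chi_1^2(1-\alpha)$, the two choices of $V$ are
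$$V_{\rm GRA}=\frac{(n-1)s^2}{\chi^2_{n-1}(\alpha)},\qquad V_{\rm ARA}=\frac{ns^2+\sqrt{nz(\bar\mu_4-s^4)+z^2\bar\mu_4}}{n+z}. \tag{4}$$

Two details are left open in [7]. We initialize by playing each arm $m$ times, for any fixed $m\ge2$ such that $\alpha<1$ afterwards. We also replace a negative radicand by zero. The quantile in $V_{\rm GRA}$ is the one that makes [7, Eq. (8)] true. The wording there could instead suggest $\chi^2_{n-1}(1-\alpha)$, so we treat that reading as well.

Both quantities in (4) are *upper* confidence bounds on a cost. They penalize an arm for being poorly explored, whereas exploration requires a lower bound.

### B. Distribution-free risk aware-lower confidence bound (DRA-LCB)

Let $X$ have distribution function $F$, mean $\mu$ and finite variance $\sigma^2$. For $b\in\mathbb R$, define the tail probability $F^b(x)$ to be $F(x)$ if $x<b$, and $1-F(x)$ if $x\ge b$. The index rests on two standard facts.

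**Fact 1.** *Completing the square in $\mathbb E(X-b)^2=\sigma^2+(b-\mu)^2$ and applying Fubini's theorem give, respectively,*
$$\eta(F)=\frac{\rho^2}4+\min_b\big\{\mathbb E(X-b)^2-\rho b\big\},\qquad \mathbb E(X-b)^2=\int_{\mathbb R}2|x-b|\,F^b(x)\,dx .$$

**Fact 2** (Chernoff bound [15])**.** *Let $\hat p$ be the average of $n$ independent Bernoulli$(p)$ variables, $0<p<1$, and let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Then $e^{-n\,\mathrm{kl}(q,p)}$ bounds $\Pr\{\hat p\ge q\}$ for $q\in[p,1]$, and bounds $\Pr\{\hat p\le q\}$ for $q\in[0,p]$.*

Put $\theta(p)=\arcsin\sqrt p$. Jensen's inequality gives
$$\mathrm{kl}(q,p)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos\big(\theta(q)-\theta(p)\big)\ge\big(\theta(q)-\theta(p)\big)^2 . \tag{5}$$
Accordingly, we lower each tail probability in Fact 1 by an angle $c\ge0$. With $y_+=\max(y,0)$, define
$$g_c(p)=\sin^2\big((\theta(p)-c)_+\big),\qquad \Phi_c(F)=\frac{\rho^2}4+\inf_b\Big\{\int_{\mathbb R}2|x-b|\,g_c\big(F^b(x)\big)\,dx-\rho b\Big\}. \tag{6}$$
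Then $\Phi_c(F)$ is nonincreasing in $c$, and $\Phi_0(F)=\eta(F)$. The value $-\infty$ is allowed.

**DRA-LCB.** Play each arm once. In each round $t>K$, play an arm with the smallest index
$$L_i(t)=\Phi_c(\hat F_{i,n}),\qquad n=\tau_i(t-1),\qquad c=2\sqrt{\log t/n}, \tag{7}$$
where $\hat F_{i,n}$ is the empirical distribution function of the first $n$ rewards of arm $i$.

Computing (7) amounts to minimizing a convex, piecewise quadratic function of one variable, with knots at the observed rewards.

**Lemma 1.** *Let $\hat F$ be the empirical distribution function of $n$ independent samples from $F$, and let $c>0$. With probability at least $1-2ne^{-nc^2}$,*
$$\Phi_{2c}(F)\le\Phi_c(\hat F)\le\eta(F). \tag{8}$$

*Proof:* By the quantile transform, we may write $\hat F(x)=U(F(x))$, where $U$ is the empirical distribution function of $n$ independent uniform variables on $[0,1]$.

Suppose that $\theta(U(p))>\theta(p)+c$ for some $p$. Write $U(p)=j/n$, where $1\le j\le n$, and define $p_j$ by $\theta(p_j)=\theta(j/n)-c$. Then $p_j>p$, so $U(p_j)\ge j/n$. For each $j$, this event has probability at most $e^{-nc^2}$ by Fact 2 and (5). Downward deviations are handled symmetrically, with $0\le j\le n-1$.

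Thus, with the stated probability, $|\theta(\hat F(x))-\theta(F(x))|\le c$ for all $x$. Since $\theta(1-p)=\pi/2-\theta(p)$, the same holds for $\hat F^b$ and $F^b$. Hence $g_{2c}(F^b)\le g_c(\hat F^b)\le F^b$ everywhere, for every $b$. Substitution in (6) gives (8). ∎

## IV. THEORETICAL ANALYSIS

Section IV-A proves the corrected theorem. Section IV-B shows that both the index and the coefficient in (2) had to be changed.

### A. Learning regret of DRA-LCB

**Lemma 2.** *Every policy $\pi$ satisfies*
$$\frac12\sum_{i\ne*}\Delta_i\,\mathbb E\tau_i(T)-(1+2\gamma)\sigma_{\max}^2\ \le\ \mathrm{Reg}_\pi(T)\ \le\ \sum_{i\ne*}(\Delta_i+\Gamma_i^2)\,\mathbb E\tau_i(T)+(1+\gamma)\sigma_{\max}^2 . \tag{9}$$

*Proof:* Let $A=\sum_t\Gamma_{\pi(t)}$ and $N=\sum_t(r_t-\mu_{\pi(t)})$, so that
$$\sum_t(r_t-\bar r)^2=\sum_t(r_t-\mu_*)^2-(A+N)^2/T .$$
Given the past and $\pi(t)=i$, the mean of $(r_t-\mu_*)^2-\rho r_t$ is $\eta_*+\Delta_i+\Gamma_i^2$. Therefore
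$$\eta_\pi(T)-T\eta_*=\sum_{i\ne*}(\Delta_i+\Gamma_i^2)\,\mathbb E\tau_i(T)-\frac{\mathbb E(A+N)^2}{T}. \tag{10}$$
The Cauchy–Schwarz inequality gives $A^2\le T\sum_i\Gamma_i^2\tau_i(T)$. Orthogonality of martingale differences gives $\mathbb EN^2\le T\sigma_{\max}^2$. For any $\lambda>0$ we have $(A+N)^2\le(1+1/\lambda)A^2+(1+\lambda)N^2$, and so
$$\eta_\pi(T)-T\eta_*\ge\sum_{i\ne*}\big(\Delta_i-\Gamma_i^2/\lambda\big)\,\mathbb E\tau_i(T)-(1+\lambda)\sigma_{\max}^2 . \tag{11}$$

Applying (11) to any $\pi'$ and letting $\lambda\downarrow\gamma$ gives $\eta_{\pi'}(T)\ge T\eta_*-(1+\gamma)\sigma_{\max}^2$. Together with (10), this proves the upper bound.

By (10), always playing arm $*$ has cumulative MV at most $T\eta_*$. Hence $\mathrm{Reg}_\pi(T)\ge\eta_\pi(T)-T\eta_*$, and letting $\lambda\downarrow2\gamma$ in (11) proves the lower bound. ∎

For $i\ne*$, define the margin
$$\delta_i=\sup\{c\in[0,1/4]:\Phi_c(F_i)>\eta_*\}.$$
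We call arm $i$ *$v_i$-sub-Gaussian*, where $v_i>0$, if its reward satisfies $\mathbb Ee^{\lambda(X-\mu_i)}\le e^{\lambda^2v_i/2}$ for all real $\lambda$. For a Gaussian arm, one can take $v_i=\sigma_i^2$.

**Lemma 3.** *For every $i\ne*$, we have $\delta_i>0$. If arm $i$ is $v_i$-sub-Gaussian, then*
$$\frac1{\delta_i^2}\le\frac{(32v_i+8\rho\sqrt{v_i})^2}{\Delta_i^2}+\frac{\rho^2}{\Delta_i}+16 . \tag{12}$$

*Proof:* Drop the subscript $i$. The expression minimized in (6) is
$$f_c(b)=\int_{\mathbb R}\big[2(b-x)_+\,g_c(F(x))+2(x-b)_+\,g_c(1-F(x))\big]dx-\rho b ,$$
which is finite and convex in $b$. As $c\downarrow0$, it increases to the parabola $f_0$, whose minimizer we call $b_0$. For small $c$ we have $f_c(b_0\pm1)>f_0(b_0)\ge f_c(b_0)$, so $f_c$ attains its minimum in $[b_0-1,b_0+1]$. On this interval the convergence is uniform, by Dini's theorem. Hence $\Phi_c(F)\to\eta(F)>\eta_*$, and $\delta>0$.

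For (12), let $c\le1/4$. The subtraction formula for the sine and the inequality $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$ give
$$g_c(p)=\big(\sqrt p\cos c-\sqrt{1-p}\,\sin c\big)_+^2\ge(1-c^2)p-2c\sqrt{p(1-p)} .$$
Sub-Gaussianity gives $\sigma^2\le v$ and $F(x)(1-F(x))\le e^{-(x-\mu)^2/(2v)}$. With $d=b-\mu$, it follows that
$$\begin{aligned}f_c(b)&\ge(1-c^2)(\sigma^2+d^2)-4c\int_{\mathbb R}(|y|+|d|)\,e^{-y^2/(4v)}dy-\rho b\\&\ge\eta(F)-c^2v-16cv+(1-c^2)d^2-(\rho+15c\sqrt v)|d| ,\end{aligned}$$
because the integral equals $4v+2\sqrt{\pi v}\,|d|$ and $8\sqrt\pi<15$. Put $a=32v+8\rho\sqrt v$. Minimizing over $d$ and using $4(1-c^2)\ge15/4$, we obtain
$$\eta(F)-\Phi_c(F)\le c^2v+16cv+\frac{\rho^2c^2+30\rho c\sqrt v+225c^2v}{4(1-c^2)}\le ac+\frac{\rho^2c^2}2 .$$

If $\delta=1/4$, then (12) is immediate. Otherwise, letting $c\downarrow\delta$ gives $\Delta\le a\delta+\rho^2\delta^2/2$. Hence
$$\frac1{\delta^2}\le\frac a{\Delta\delta}+\frac{\rho^2}{2\Delta}\le\frac1{2\delta^2}+\frac{a^2}{2\Delta^2}+\frac{\rho^2}{2\Delta},$$
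which implies (12). ∎

**Lemma 4.** *Under DRA-LCB, every arm $i\ne*$ satisfies $\mathbb E\tau_i(T)\le16\delta_i^{-2}\log T+2$.*

*Proof:* Call a round $t>K$ *bad* if, for some $n<t$, inequality (8) with $c=2\sqrt{\log t/n}$ fails for the first $n$ rewards of arm $i$ or of arm $*$. By Lemma 1, this has probability at most $2\sum_{n<t}2nt^{-4}\le2t^{-2}$. The expected number of bad rounds is therefore at most $\sum_{t\ge3}2t^{-2}\le1$.

Suppose that arm $i$ is played in a round $K<t\le T$ that is not bad. With $n$ and $c$ as in (7),
$$\Phi_{2c}(F_i)\le L_i(t)\le L_*(t)\le\eta_* .$$
Thus $2c\ge\delta_i$, and so $1\le n\le16\delta_i^{-2}\log T$. Each value of $n$ accounts for at most one play. Adding the initial play and the bad rounds proves the lemma. ∎

**Theorem 1.** *For all reward distributions with finite variances and a unique optimal arm, all $\rho\ge0$ and all $T\ge1$, DRA-LCB satisfies*
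$$\mathrm{Reg}_\pi(T)\le\sum_{i\ne*}\Big(\frac{16}{\delta_i^2}\log T+2\Big)(\Delta_i+\Gamma_i^2)+\sigma_{\max}^2\Big(1+\max_{i\ne*}\frac{\Gamma_i^2}{\Delta_i}\Big), \tag{13}$$
*where each $\delta_i>0$ is independent of $T$. For Gaussian and sub-Gaussian rewards, $\delta_i^{-2}$ is bounded explicitly by (12).*

*Proof:* Insert Lemma 4 into the upper bound of Lemma 2, and apply Lemma 3. ∎

The parameters $v_i$ enter the bound but not the algorithm. In the risk-neutral problem, logarithmic regret over all sub-Gaussian rewards is impossible without such knowledge [16], since a rare, huge reward can make an apparently poor arm optimal. Under the MV criterion, that reward costs more in variance than it gains in mean.

### B. Learning regret of GRA-UCB and ARA-UCB

The proof in [7] fails between its Eqs. (20) and (21). It omits the event that the variance term of the *optimal* arm exceeds $\sigma_*^2$. For a fixed sample size, that event has probability $1-\alpha$. The same omission occurs between its Eqs. (26) and (27). We now show that the conclusions fail too.

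In Lemma 5 and Theorem 2, there are two Gaussian arms with positive variances, and $\eta_1<\eta_2$. The parameters $\rho\ge0$ and $C>0$ are arbitrary.

**Lemma 5.** *For each algorithm of Section III-A, there is a constant $u>0$ such that*
$$\mathbb E\tau_2(T)\ge\tfrac12(T-m)\Pr\{H_T\}\qquad\text{for all }T>2m .$$
*Here $H_T$ is the event that the index of arm 1, computed from its first $m$ rewards, exceeds $u$ in every round $2m<t\le T$.*

*Proof:* For $t>2m$, let $W_t$ be the round-$t$ index of arm 2 computed from its first $n=t-1-m$ rewards. Since $\alpha=C/t$, exponential tail bounds for chi-square variables give $z=\mathcal O(\log t)$. They also show that $\chi^2_{n-1}(\alpha)/(n-1)$ and $\chi^2_{n-1}(1-\alpha)/(n-1)$ both tend to $1$. By the strong law of large numbers, $W_t\to\eta_2$ almost surely.

We can therefore choose $u>0$ such that the event $\{\sup_tW_t\le u\}$ has probability at least $1/2$. This event is independent of $H_T$. When both occur, induction on $t$ shows that arm 2 is played in every round $2m<t\le T$. ∎

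**Theorem 2.** *As $T\to\infty$, the following hold.*

*(a) GRA-UCB has $\mathrm{Reg}_\pi(T)=\Omega(T)$.*

*(b) ARA-UCB has $\mathrm{Reg}_\pi(T)\ge Te^{-\mathcal O(\sqrt{\log T})}$.*

*(c) If $\rho>0$ and $\sigma_1^2>1/2$, then GRA-UCB with the quantile $\chi^2_{n-1}(1-\alpha)$ has $\mathrm{Reg}_\pi(T)\ge T^{1-1/(2\sigma_1^2)-o(1)}$.*

*Proof:* By Lemmas 2 and 5, it suffices to bound $\Pr\{H_T\}$ from below. Let $\bar\mu$, $s^2$ and $\bar\mu_4$ refer to the first $m$ rewards of arm 1. Then $\bar\mu\sim\mathcal N(\mu_1,\sigma_1^2/m)$ and $(m-1)s^2/\sigma_1^2\sim\chi^2_{m-1}$ are independent.

(a) The $\chi^2_{m-1}$ distribution function is of order $x^{(m-1)/2}$ near zero, so $\chi^2_{m-1}(C/t)=\mathcal O(t^{-2/(m-1)})$. Consequently,
$$M=\sup_{t>2m}\chi^2_{m-1}(C/t)\,\big(u+\rho\sqrt{\log t/m}\big)<\infty .$$
By (3) and (4), $H_T$ contains $\{\bar\mu\le0,\ (m-1)s^2>M\}$. This event has a positive probability that does not depend on $T$.

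(b) We claim that $V_{\rm ARA}\ge s^2/5$. If $z\le4m$, this follows by dropping the square root in (4). If $z>4m$, use $\bar\mu_4\ge((m-1)s^2/m)^2\ge s^4/4$. The radicand is then at least $s^4(z^2-3mz)/4\ge s^4z^2/16$, so $V_{\rm ARA}\ge s^2/4$.

Hence $H_T$ contains $\{\bar\mu\le0,\ s^2>5(u+\rho\sqrt{\log T})\}$, which has probability at least $e^{-\mathcal O(\sqrt{\log T})}$.

(c) Since $V\ge0$, the event $H_T$ contains $\{\bar\mu<-u/\rho-\sqrt{\log T/m}\}$. This Gaussian tail has probability $T^{-1/(2\sigma_1^2)-o(1)}$. ∎

Finally, a standard two-point argument shows that no change of algorithm can restore (2).

**Theorem 3.** *Fix $\rho\ge0$ and $C>0$. For all sufficiently large $T$, every policy that is not told the reward distributions violates (2) on some two-armed Gaussian problem.*

*Proof:* Give both arms mean zero, and give arms 1 and 2 the variances $\sqrt T$ and $\sqrt T+1$. Form a second problem by exchanging the arms. Denote expectations in the two problems by $\mathbb E$ and $\mathbb E'$.

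With $\varepsilon=T^{-1/2}$, the two Kullback–Leibler divergences between the reward distributions are
$$\tfrac12\big(\varepsilon-\log(1+\varepsilon)\big)\qquad\text{and}\qquad\tfrac12\Big(\log(1+\varepsilon)-\frac\varepsilon{1+\varepsilon}\Big).$$
Each is at most $\varepsilon^2/4$. By the chain rule, the divergence between the two laws of the $T$-round history is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus
$$\mathbb E\tau_2(T)+\mathbb E'\tau_1(T)=T+\mathbb E\tau_2(T)-\mathbb E'\tau_2(T)\ge T/2 .$$

In one of the two problems, the suboptimal arm is therefore played at least $T/4$ times in expectation. There $\Delta=1$ and $\gamma=0$, so Lemma 2 gives $\mathrm{Reg}_\pi(T)\ge T/8-\sqrt T-1$. The right side of (2) is only $(4\rho^2+C)\log T+2\sqrt T+4$. ∎

## V. CONCLUSION

This paper showed that the regret theorems for GRA-UCB and ARA-UCB are false, and that the explicit bound (2) is out of reach for every learning policy. Their intended conclusion, logarithmic regret against the optimal policy without prior knowledge of the rewards, does hold for an index built from lowered empirical tails. One argument proves it for Gaussian, sub-Gaussian and all other finite-variance rewards. The new index stores the observed rewards. Its constants have not been optimized, and we make no claim about its numerical performance.
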